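\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\hR}{\widehat R}
\newcommand{\hK}{\widehat K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Reg}{Reg}

\begin{document}
\title{The Price of Not Knowing the Graph:\\ Nearly Minimax Denoising of Smooth Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many training signals are needed to denoise a smooth signal on an unknown graph almost as well as the Wiener filter of the true graph. The signals have mean zero, sub-Gaussian node differences, and covariance $L^\dagger$, where $L$ is the Laplacian of an arbitrary connected weighted graph on $m$ nodes. No sparsity or conditioning assumption is made. The learner knows the test noise level $\sigma$, the training noise level $\tau\le\sigma$, and a bound $k\ge2$ on the effective dimension, so that the Wiener error is at most $\sigma^2k$. With clean training signals, a distributionally robust convex program comes within $\epsilon\sigma^2k$ of the Wiener error from $O(\epsilon^{-2}\ln k)$ signals, however large $m$ is. With $n$ noisy Gaussian training signals, $k$ large, and $\ln k\lesssim n\le k\le m$, we show that the minimax excess error is of order $\sigma^2k\sqrt{(\ln k)/n}+\tau^2m(\ln k)/n$, up to a factor $\ln n$ in the first term. This upper bound uses exhaustive search. When $\tau^2m\le\sigma^2k$, the convex program attains the rate without the extra factor. Finally, the upper bounds extend to covariance $(L^\dagger)^\alpha$ for $0<\alpha\le1$, whereas for every $\alpha>1$ and large enough graphs, even $k-4$ clean signals do not guarantee a constant multiple of the Wiener error.
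\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
A graph is usually learned in order to process signals that have not yet been observed. The smoothness-based approach selects a graph on which the training signals have a small Laplacian quadratic form~\cite{dong,kal}. Its standard statistical justification is the factor analysis model of~\cite{dong}, in which a signal with covariance $L^\dagger$ is observed in white noise. Wang, Pun, and So~\cite{wps} recast this approach as empirical risk minimization and drew attention to overfitting. They proposed a distributionally robust model whose ambiguity set depends on the graph being learned, derived regularizers from it, and bounded the out-of-sample quadratic form.

Their bound depends on the number $m$ of nodes, and it does not compare the usefulness of the learned graph with that of the true one. Recovery guarantees would give such a comparison, but they require sparsity or a lower bound on the edge strengths~\cite{kkmm,ying}. For arbitrary graphs, the closest result that we know is due to Pavez~\cite{pavez}; see also~\cite{soloff}. It shows that, from noiseless signals, the maximum likelihood Laplacian has symmetrized Stein loss $O(\sqrt{(\ln m)/n})$. This loss averages over all graph frequencies, while the quality of a denoiser may depend on a vanishing fraction of them. The theory of optimal denoising, for its part, typically takes the graph as given~\cite{perr,sad}. This leaves two questions:
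\begin{itemize}
\item How many signals, clean or noisy, are needed before a learned graph denoises new signals as well as the true graph, when the latter may be far too complex to recover?
\item Is there a statistical reason to prefer the Laplacian quadratic form to stronger measures of smoothness?
\end{itemize}

\subsection{Our Contributions}
We measure a denoiser by its \emph{regret}, which is the amount by which its mean squared error exceeds that of the Wiener filter of the true graph. Let $\sigma$ and $\tau\le\sigma$ be the known noise levels of the test and training signals, and let $k\ge2$ be a known bound on the \emph{effective dimension} $\tr(I+\sigma^2L)^{-1}$. The Wiener error is then at most $\sigma^2k$. Our upper bounds hold for all connected weighted graphs and all centered signals with covariance $L^\dagger$ and sub-Gaussian node differences. We describe them here at a fixed confidence level and for $n\gtrsim\ln k$.

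\subsubsection{Modeling and Performance Analysis}
Following the idea of~\cite{wps}, we guard against moment uncertainty with a decision-dependent ambiguity set. We apply it to the denoising error, and the empirical Laplacian quadratic form then appears as the regularizer. The resulting program is convex and has regret $O((\sigma^2k+\tau^2m)\sqrt{(\ln k)/n})$ (Theorem~\ref{thm:convex}). For clean signals, this does not depend on $m$.

The analysis rests on a relative out-of-sample bound that is uniform over doubly stochastic matrices of bounded Frobenius norm (Theorem~\ref{thm:oos}). For matrices that average over the blocks of a partition, a bound of this kind is the dimension reduction theorem for $k$-means of Makarychev, Makarychev, and Razenshteyn~\cite{mmr}. We need the larger class in order to optimize over a tractable set and to handle products of filters. Our proof borrows the decomposition into centers and residuals from~\cite{cohen} and the facility location radii from~\cite{mp,bcis}.

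\subsubsection{Learning from Noisy Signals}
By minimizing the same objective over a suitable finite set, we obtain regret
\[
O\Big(\sigma^2k\,(\ln n)\sqrt{\ln(kn)/n}+\tau^2m\ln(kn)/n\Big)
\]
(Theorem~\ref{thm:noisy}). Thus, the term involving $m$ decays like $1/n$ rather than $1/\sqrt n$. The key step is a structural result: up to logarithmic factors, the Wiener filter of every graph can be described with regret $\epsilon\sigma^2k$ using $m+k/\epsilon$ bits (Proposition~\ref{prop:compress}). Its proof starts from the random spanning forest representation of the filter~\cite{cs,pil}. It then applies Maurey's sampling argument~\cite{pisier} across scales, in the spirit of multilevel Monte Carlo~\cite{giles}. We do not have an efficient algorithm for this estimator.

\subsubsection{Fundamental Limits}
For Gaussian signals, large $k$, and $\ln k\le n\le k\le m$, we prove a lower bound that holds for all denoisers, linear or not, and matches the preceding bound up to the factor $\ln n$ (Theorem~\ref{thm:lower}). For clean signals, it matches Theorem~\ref{thm:convex} up to a constant. We also show that if the covariance is $(L^\dagger)^\alpha$, then the worst-case number of clean signals needed for a constant multiple of the Wiener error jumps from $O(\ln k)$ to at least $k-3$ as soon as $\alpha$ exceeds $1$ (Theorem~\ref{thm:alpha}). Among the priors $x^\top L^\alpha x$, the Laplacian quadratic form is therefore the strongest one for which logarithmically many signals suffice.

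\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $A^\dagger$ for the pseudo-inverse. We set $J\coloneqq\mathbf 1\mathbf 1^\top/m$. The set of $m\times m$ doubly stochastic matrices $M$ with $\|M\|_F^2\le q$ is denoted by $\mathcal D_q$, and its subset of symmetric matrices by $\mathcal K_q$. The average over the training sample is $\hE$. The positive constants $c,C$ may change from line to line. They depend at most on the parameter $\kappa$ below and are absolute in the lower bounds.

\subsection{Paper Organization}
Section~\ref{sec:model} introduces the model and analyzes the convex program. Section~\ref{sec:noisy} gives the improved bound for noisy signals, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:conc} concludes. The longer proofs are in the Appendix.

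\section{Distributionally Robust Graph Learning for Denoising}\label{sec:model}
\subsection{Problem Formulation}
Let $L$ be the Laplacian of a connected graph on $m$ nodes with nonnegative weights.

\begin{assumption}\label{asp}
The signal $x\in\R^m$ has mean zero and covariance $L^\dagger$, and
\begin{equation}\label{eq:subg}
\|x_i-x_j\|_{\psi_2}\le\kappa\big(\E(x_i-x_j)^2\big)^{1/2}\quad\text{for all }i,j.
\end{equation}
The training set consists of $n$ independent copies of $y=x+\tau z$, where $z\sim\mathcal N(0,I)$ is independent of $x$. The levels $\sigma>0$ and $\tau\in[0,\sigma]$ are known.
\end{assumption}

In the \emph{Gaussian model}, $x\sim\mathcal N(0,L^\dagger)$ and $\kappa$ is an absolute constant. This is the centered factor analysis model of~\cite{dong,wps}. A learning procedure maps the training set to a denoiser $f:\R^m\to\R^m$, whose error on a new signal is $\MSE(f)\coloneqq\E\|f(x+\sigma z)-x\|^2$. Define
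\[
K^*\coloneqq(I+\sigma^2L)^{-1},\qquad k(L)\coloneqq\tr K^*\in[1,m].
\]
The Wiener filter is $L^\dagger(L^\dagger+\sigma^2I)^{-1}=K^*-J$, and its error is $\sigma^2(k(L)-1)$. It is optimal among linear denoisers, and among all denoisers in the Gaussian model. The regret of $f$ is
\[
\Reg(f)\coloneqq\MSE(f)-\sigma^2(k(L)-1).
\]
We assume that a bound $k\ge k(L)$ is given. Since $K^*$ is the inverse of an M-matrix, it is entrywise nonnegative. Also, $K^*\mathbf 1=\mathbf 1$ and $\|K^*\|_F^2\le\tr K^*$, so $K^*\in\mathcal K_k$.

We identify a doubly stochastic matrix $M$ with the denoiser $v\mapsto(M-J)v$. For symmetric $M$, the matrix $I-M$ is a Laplacian, so choosing $M$ amounts to choosing a graph. Its out-of-sample and in-sample smoothness risks are
\[
R_x(M)\coloneqq\E[x^\top(I-M)x]=\frac12\sum_{i,j}M_{ij}\E(x_i-x_j)^2,\qquad
\hR_x(M)\coloneqq\hE[x^\top(I-M)x].
\]
We define $R_y$ and $\hR_y$ in the same way. For doubly stochastic $M,M'$, the bound $\|M\|\le1$ and the triangle inequality give
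\begin{equation}\label{eq:facts}
\|(I-M)v\|^2\le2v^\top(I-M)v,\qquad R_x(MM')\le2R_x(M)+2R_x(M').
\end{equation}
Moreover, $\mathcal D_q$ is closed under products.

\begin{proposition}\label{prop:basic}
Let $\|A\|_L^2\coloneqq\sigma^2\|A\|_F^2+\tr(AL^\dagger A^\top)$. For every doubly stochastic $M$,
\[
\MSE(M)=\E\|(I-M)x\|^2+\sigma^2(\|M\|_F^2-1),\qquad\Reg(M)=\|M-K^*\|_L^2 .
\]
Furthermore, $R_x(K^*)=\sigma^2(k(L)-1)$.
\end{proposition}
\begin{proof}
The first identity follows from $Jx=0$ and $\|M-J\|_F^2=\|M\|_F^2-1$. The second holds because the error of the Wiener filter is uncorrelated with the observation. The third follows by diagonalizing $L$.
\end{proof}

The last identity says that the smoothness risk of the Wiener filter equals its denoising error. Hence, a relative bound on the former can yield a relative bound on the latter.

\subsection{Bound on Out-of-Sample Risk}
The next result makes no assumption on the covariance of the signal.

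\begin{theorem}[Dimension-free out-of-sample bound]\label{thm:oos}
Let $x$ be any random vector satisfying~\eqref{eq:subg}. Let $q\ge1$, $\delta\in(0,1)$, and $n\ge u\coloneqq\ln(eq/\delta)$. With probability at least $1-\delta$ over $n$ independent copies of $x$,
\[
|\hR_x(M)-R_x(M)|\le C\sqrt{u/n}\;R_x(M)\quad\text{for all }M\in\mathcal D_q.
\]
\end{theorem}

The proof is in Appendix~\ref{app:oos}. Under Assumption~\ref{asp}, the theorem also applies to $y$, which satisfies~\eqref{eq:subg} with a constant multiple of $\kappa$.

\subsection{The Robust Model and Its Regret}
For $K\in\mathcal K_q$ and $v\in\R^m$, we have
\begin{equation}\label{eq:square}
\|(I-K)v\|^2=2v^\top(I-K)v-v^\top(I-K^2)v,\qquad 0\preceq I-K^2\preceq2(I-K).
\end{equation}
Thus, only two moments of $y$ matter for the error of $K$. Consider the decision-dependent ambiguity set
\[
\mathcal M(K,\rho)\coloneqq\Big\{\mathbb Q:\ \big|\E_{y\sim\mathbb Q}[y^\top(I-M)y]-\hR_y(M)\big|\le\rho\hR_y(M)\text{ for }M=K,K^2\Big\}.
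\]
By~\eqref{eq:square}, every $\mathbb Q\in\mathcal M(K,\rho)$ satisfies
\begin{equation}\label{eq:worst}
\big|\E_{y\sim\mathbb Q}\|(I-K)y\|^2-\hE\|(I-K)y\|^2\big|\le4\rho\hR_y(K).
\end{equation}
Using the resulting bound on the worst-case error, and correcting for the training noise as in~\cite{mallows}, we arrive at the objective
\begin{equation}\label{eq:F}
F(K)\coloneqq\hE\|(I-K)y\|^2+(\sigma^2-\tau^2)\|K\|_F^2+2\tau^2\tr K+4\rho\big(\hR_y(K)+\tau^2\tr K\big).
\end{equation}
We take
\begin{equation}\label{eq:rho}
\rho\coloneqq C_1\sqrt{\ln(ek/\delta)/n},
\end{equation}
where $C_1$ is a sufficiently large constant depending only on $\kappa$. Minimizing $F$ over $\mathcal K_k$ is a convex quadratically constrained quadratic program in $O(m^2)$ variables.

\begin{theorem}[Regret of the convex program]\label{thm:convex}
Suppose that Assumption~\ref{asp} holds, $k(L)\le k$, and $\rho\le1/4$. With probability at least $1-\delta$, every minimizer $\hK$ of $F$ over $\mathcal K_k$ satisfies
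\[
\Reg(\hK)\le9\rho\big(\sigma^2(k(L)-1)+\tau^2m\big).
\]
In particular, if $\tau=0$, then $\MSE(\hK)$ is at most $1+9\rho$ times the Wiener error.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:oos}, with probability at least $1-\delta$ we have $|\hR_y-R_y|\le(\rho/2)R_y\le\rho\hR_y$ on $\mathcal D_k$. The law of $y$ then lies in $\mathcal M(K,\rho)$ for all $K\in\mathcal K_k$ simultaneously. By Proposition~\ref{prop:basic},
\[
F_0(K)\coloneqq\E\|(I-K)y\|^2+(\sigma^2-\tau^2)\|K\|_F^2+2\tau^2\tr K=\MSE(K)+\sigma^2+\tau^2m .
\]
Inequality~\eqref{eq:worst} and $\hR_y\le\frac98R_y$ give $0\le F(K)-F_0(K)\le9\rho(R_y(K)+\tau^2\tr K)$. Hence,
\[
\Reg(\hK)=F_0(\hK)-F_0(K^*)\le F(K^*)-F_0(K^*)\le9\rho\big(R_x(K^*)+\tau^2m\big).
\]
The last identity in Proposition~\ref{prop:basic} completes the proof.
\end{proof}

In the Gaussian model, an unknown mean costs little. One can learn $\hK$ from $n$ differences of pairs of signals, scaled by $1/\sqrt2$, and center the denoiser at the average of $n$ further signals. Given $\hK$, this adds at most $(\MSE(\hK)+4\tau^2m)/n$ to the expected error.

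\section{Learning from Noisy Signals}\label{sec:noisy}
When $\tau=\sigma$ and $k\ll m$, Theorem~\ref{thm:convex} needs about $(m/k)^2$ signals to bring the regret down to $\sigma^2k$. We now show that about $m/k$ signals suffice, up to logarithmic factors.

\subsection{Compressing the Wiener Filters}
Although a Wiener filter can have $\Theta(m^2)$ free parameters, it has a short approximate description.

\begin{proposition}\label{prop:compress}
Let $k\ge1$, let $r\ge0$ be an integer, and set $N\coloneqq(r+1)2^rk$. There is a finite set $\mathcal F\subset\mathcal K_{Ck}$, depending only on $m,k,r$, with
\[
\ln|\mathcal F|\le C(m+N)\ln(eN)
\]
and the following property. For every connected graph with $k(L)\le k$, some $K^\circ\in\mathcal F$ satisfies
\[
\Reg(K^\circ)\le C(r+1)2^{-r}\sigma^2k,\qquad R_x(K^\circ)\le C\sigma^2k .
\]
\end{proposition}

The proof is in Appendix~\ref{app:compress}. It is essential that the accuracy parameter $2^r$ multiplies $k$ and not $m$ in the bound on $\ln|\mathcal F|$.

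\subsection{Regret Analysis}
\begin{theorem}[Regret with noisy training signals]\label{thm:noisy}
Suppose that Assumption~\ref{asp} holds, $k(L)\le k$, and the radius in~\eqref{eq:rho} satisfies $\rho\le1/4$. Let $\ell\coloneqq\ln(ekn/\delta)$, let $r$ be the largest integer with $4^r\le n/\ell$, and let $\hK$ minimize $F$ over the set $\mathcal F$ of Proposition~\ref{prop:compress}. With probability at least $1-\delta$,
\[
\Reg(\hK)\le C\left(\sigma^2k\,(\ln n)\sqrt{\frac\ell n}+\frac{\tau^2m\ell}{n}\right).
\]
\end{theorem}
\begin{proof}
The condition on $\rho$ implies $n\ge\ell$, so $r\ge0$. Rescale so that $\sigma=1$. Write $R=R_x$, $\epsilon=\rho/2$, and $B_K\coloneqq(I-K)^2+8\epsilon(I-K)$. Substituting $y=x+\tau z$ in~\eqref{eq:F}, we find that, up to a term independent of $K$,
\begin{equation}\label{eq:decomp}
F(K)=\Reg(K)+8\epsilon R(K)+(\hE-\E)[x^\top B_Kx]+\nu(B_K),
\end{equation}
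where $\nu(B)\coloneqq2\tau\hE[z^\top Bx]+\tau^2(\hE-\E)[z^\top Bz]$.

By Theorem~\ref{thm:oos}, with probability at least $1-\delta/2$ we have $|\hR_x-R|\le\epsilon R$ on $\mathcal D_{Ck}$. On this event, \eqref{eq:square} and $8\epsilon\le1$ bound the third term of~\eqref{eq:decomp} by $5\epsilon R(K)$ in absolute value.

Let $K^\circ$ be given by Proposition~\ref{prop:compress}. For $K\in\mathcal F$, put $\Gamma\coloneqq B_K-B_{K^\circ}$, so that $\|\Gamma\|\le6$. Let $h\coloneqq\ln(8|\mathcal F|/\delta)/n$. Condition on the clean training signals, and apply the Gaussian tail bound, the Hanson--Wright inequality~\cite[Theorem 6.2.1]{ver}, and a union bound. Since $\tau\le1$, with probability at least $1-\delta/2$ we have, for all $K\in\mathcal F$,
\begin{equation}\label{eq:nu}
|\nu(\Gamma)|\le C\tau\sqrt{h\big(\hE\|\Gamma x\|^2+\|\Gamma\|_F^2\big)}+C\tau^2h .
\end{equation}

We next bound the quantity under the square root. The matrix $\Gamma$ is a combination of $K,K^2,K^\circ,(K^\circ)^2$ with bounded coefficients that sum to zero. Hence, $\Gamma^2=\sum_Wc_W(I-W)$, where $\sum_W|c_W|\le C$ and each $W$ is a product of two to four factors from $\{K,K^\circ\}$. Each such $W$ lies in $\mathcal D_{Ck}$, and $R(W)\le C(R(K)+R(K^\circ))$ by~\eqref{eq:facts}. It follows that
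\[
\hE\|\Gamma x\|^2+\|\Gamma\|_F^2\le\|\Gamma\|_L^2+C\epsilon\big(R(K)+R(K^\circ)\big).
\]
With $D=K-K^*$, we have $B_K-B_{K^*}=-(I-K+8\epsilon I)D-D(I-K^*)$. As $I-K^*$ is a contraction that commutes with $L^\dagger$, this gives $\|B_K-B_{K^*}\|_L\le4\|D\|_L$. The same holds for $K^\circ$, so $\|\Gamma\|_L^2\le32(\Reg(K)+\Reg(K^\circ))$. By the AM--GM inequality, \eqref{eq:nu} now yields
\[
|\nu(\Gamma)|\le\tfrac12\big(\Reg(K)+\Reg(K^\circ)\big)+\epsilon\big(R(K)+R(K^\circ)\big)+C\tau^2h .
\]

Insert these bounds into $F(\hK)\le F(K^\circ)$. The term $8\epsilon R(\hK)$ in~\eqref{eq:decomp} absorbs the errors $6\epsilon R(\hK)$, and we obtain
\[
\Reg(\hK)\le3\Reg(K^\circ)+28\epsilon R(K^\circ)+C\tau^2h .
\]
Finally, $2^r$ is of order $\sqrt{n/\ell}$, $r+1\le C\ln n$, and $h\le C(m+N)\ell/n$. The result follows from Proposition~\ref{prop:compress}.
\end{proof}

\section{Fundamental Limits}\label{sec:lower}
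\subsection{Optimality of the Rates}
The procedures in this section may be randomized and may return nonlinear denoisers.

\begin{theorem}[Lower bound on the regret]\label{thm:lower}
There are absolute constants $c,k_0>0$ with the following property. Let $k\ge k_0$, $\ln k\le n\le k\le m$, and $0\le\tau\le\sigma$. For every learning procedure, there is a connected graph on $m$ nodes with $k(L)\le k$ such that, in the Gaussian model, with probability at least $1/7$,
\[
\Reg(f)\ge c\left(\sigma^2k\sqrt{\frac{\ln k}n}+\frac{\tau^2m\ln k}n\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The first term is the cost of edges that are too weak to locate. The second is the cost of assigning nodes to clusters, and it parallels the clustering term in graphon estimation~\cite{glz}. Combining Theorems~\ref{thm:convex}--\ref{thm:lower} gives the following.

\begin{corollary}[Minimax regret]
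Let $k\ge k_0$, $C\ln k\le n\le k\le m$, and $0\le\tau\le\sigma$. In the Gaussian model, let $\mathfrak R$ be the infimum of the regret levels that some procedure guarantees with probability $9/10$ on every connected graph with $m$ nodes and $k(L)\le k$. Then
\[
c\left(\sigma^2k\sqrt{\frac{\ln k}n}+\frac{\tau^2m\ln k}n\right)\le\mathfrak R\le
C\left(\sigma^2k\,(\ln n)\sqrt{\frac{\ln k}n}+\frac{\tau^2m\ln k}n\right).
\]
If $\tau^2m\le\sigma^2k$, then $\mathfrak R$ is of order $\sigma^2k\sqrt{(\ln k)/n}$, and the convex program attains this order.
\end{corollary}

\subsection{Stronger Notions of Smoothness}
Suppose now that the covariance is $(L^\dagger)^\alpha$, which corresponds to the smoothness measure $x^\top L^\alpha x$. The effective dimension becomes $k(L^\alpha)=\tr(I+\sigma^2L^\alpha)^{-1}$. For $0<\alpha<1$, the matrix $L^\alpha$ is a positive multiple of $\int_0^\infty(I-e^{-tL})t^{-1-\alpha}\,dt$ and is thus itself the Laplacian of a connected graph. Theorems~\ref{thm:convex} and~\ref{thm:noisy} therefore apply for all $0<\alpha\le1$. The exponent $1$ cannot be increased.

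\begin{theorem}[Failure beyond exponent one]\label{thm:alpha}
Fix $\alpha>1$, $\sigma>0$, an integer $k\ge5$, and $A>0$. There is an $m$ with the following property. For every procedure that uses $n\le k-4$ clean signals from $\mathcal N(0,(L^\dagger)^\alpha)$, there is a connected graph on $m$ nodes with $k(L^\alpha)\le k$ on which $\MSE(f)\ge A\sigma^2k$ with probability at least $9/10$.
\end{theorem}

The proof, in Appendix~\ref{app:alpha}, hides a uniformly random subspace in the low frequencies of a graph.

\section{Conclusion}\label{sec:conc}
In the smooth signal model, a learned graph can match the denoising performance of the true graph without recovering it. With clean signals, the number required is logarithmic in the effective dimension and independent of the number of nodes. With noisy Gaussian signals and $\ln k\lesssim n\le k$, we have determined the minimax regret up to a factor $\ln n$. We do not know whether this factor is necessary, or whether the bound of Theorem~\ref{thm:noisy} can be attained in polynomial time when $\tau^2m\gg\sigma^2k$. The exact rate for $n\gg k$ is also left open.

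\appendix
\subsection{Proof of Theorem~\ref{thm:oos}}\label{app:oos}
We first select a small set of centers that depends only on the distribution.

\begin{lemma}\label{lem:centers}
Let $d$ be a pseudometric on $\{1,\dots,m\}$, let $M\in\mathcal D_q$, and let $E\coloneqq\sum_{i,j}M_{ij}d_{ij}^2$. There is a set $S$ of at most $6q$ nodes with $\sum_id(i,S)^2\le48E$.
\end{lemma}
\begin{proof}
If $E=0$, then $M$ is block diagonal over the classes of nodes at distance zero. Each block contributes at least $1$ to $\|M\|_F^2$, so we may take one node from each class.

Otherwise, let $a_i$ be the supremum of those $a>0$ for which $a^2|\{j:d_{ij}<a\}|\le E/q$. With $B_i\coloneqq\{j:d_{ij}\le a_i\}$, we have
\[
a_i^2\,|\{j:d_{ij}<a_i\}|\le E/q\le a_i^2|B_i| .
\]
Let $Q\coloneqq\sum_ia_i^2=\sum_{i,j}M_{ij}a_i^2$. The pairs with $d_{ij}\ge a_i$ contribute at most $E$. By the Cauchy--Schwarz inequality, the other pairs contribute at most $\|M\|_F(QE/q)^{1/2}\le\sqrt{QE}$. Hence, $Q\le3E$.

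Scan the nodes in nondecreasing order of $a_i$, and add $i$ to $S$ unless $S$ already contains a node within distance $4a_i$. Then $\sum_id(i,S)^2\le16Q\le48E$, and the balls $B_i$ with $i\in S$ are disjoint. If $i\in S$ and $j\in B_i$, then $a_j>\frac34a_i$. Indeed, otherwise $j$ was scanned earlier and had a center within $3a_i$, which would have excluded $i$. Therefore, $3E\ge Q\ge\frac9{16}|S|E/q$, which gives $|S|\le6q$.
\end{proof}

Write $R=R_x$. Apply the lemma to $d_{ij}\coloneqq(\E(x_i-x_j)^2)^{1/2}$ and a minimizer of $R$ over $\mathcal D_q$. Let $c(i)\in S$ be a center closest to $i$, and set
\[
\xi_i\coloneqq x_i-x_{c(i)},\qquad r_i\coloneqq d_{i,c(i)},\qquad\gamma_{ij}\coloneqq x_{c(i)}-x_{c(j)},\qquad g_{ij}\coloneqq d_{c(i),c(j)} .
\]
Since $g_{ij}\le d_{ij}+r_i+r_j$, every $M\in\mathcal D_q$ satisfies
\begin{equation}\label{eq:VG}
V\coloneqq\sum_ir_i^2\le96R(M),\qquad G(M)\coloneqq\sum_{i,j}M_{ij}g_{ij}^2\le CR(M).
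\end{equation}

For two node differences $\zeta,\zeta'$, let $\Delta(\zeta,\zeta')\coloneqq(\hE-\E)[\zeta\zeta']$. By~\eqref{eq:subg}, the product $\zeta\zeta'$ is sub-exponential. Bernstein's inequality~\cite[Section 2.8]{ver} then gives
\[
\|\Delta(\zeta,\zeta')\|_{L^p}\le C\big(\sqrt{p/n}+p/n\big)\|\zeta\|_{L^2}\|\zeta'\|_{L^2}\qquad(p\ge2).
\]
Let $\epsilon\coloneqq C'\sqrt{u/n}$ and define the overshoot
\[
o(\zeta,\zeta')\coloneqq\left(\frac{|\Delta(\zeta,\zeta')|}{\epsilon\|\zeta\|_{L^2}\|\zeta'\|_{L^2}}-1\right)_+,
\]
with $o=0$ if either difference vanishes almost surely. Use $(t-1)_+^2\le t^p$ for $t\ge0$ with $p=5u$. For $C'$ large enough, we get $\E o^2\le e^{-5u}\le\delta/(148q^2)$.

Let $\gamma$ range over the at most $36q^2$ differences between centers, and put $o_i^2\coloneqq o(\xi_i,\xi_i)^2+\sum_\gamma o(\xi_i,\gamma)^2$. By Markov's inequality, with probability at least $1-\delta$,
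\begin{equation}\label{eq:over}
\sum_\gamma o(\gamma,\gamma)^2\le1,\qquad\sum_ir_i^2o_i^2\le V,\qquad\sum_{i,j}r_i^2r_j^2\,o(\xi_i,\xi_j)^2\le V^2/q .
\end{equation}
This event does not involve $M$. Since $x_i-x_j=\gamma_{ij}+\xi_i-\xi_j$ and $M$ is doubly stochastic,
\[
\hR_x(M)-R(M)=\frac12\sum_{i,j}M_{ij}\Delta(\gamma_{ij},\gamma_{ij})+\sum_{i,j}M_{ij}\big(\Delta(\xi_i,\gamma_{ij})-\Delta(\xi_j,\gamma_{ij})\big)+\sum_i\Delta(\xi_i,\xi_i)-\sum_{i,j}M_{ij}\Delta(\xi_i,\xi_j).
\]
By~\eqref{eq:over} and the Cauchy--Schwarz inequality, the first three terms are at most $\epsilon G(M)$, $4\epsilon\sqrt{G(M)V}$, and $2\epsilon V$ in absolute value. The last is at most
\[
\epsilon\sum_{i,j}M_{ij}r_ir_j\big(1+o(\xi_i,\xi_j)\big)\le\epsilon\big(V+\|M\|_FV/\sqrt q\big)\le2\epsilon V .
\]
The theorem now follows from~\eqref{eq:VG}.

\subsection{Proof of Proposition~\ref{prop:compress}}\label{app:compress}
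Rescale so that $\sigma=1$. Write $K_t\coloneqq(I+tL)^{-1}$ and $K\coloneqq K_1=K^*$. For $0<t\le1$, diagonalizing $L$ shows that
\begin{equation}\label{eq:resolvent}
\tr K_t\le k/t,\qquad K=K_tG_t=G_tK_t,\quad\text{where }G_t\coloneqq tI+(1-t)K .
\end{equation}
We construct a random approximation of $K$ that has a short description.

\smallskip\noindent\textit{Step 1: Random partitions.}
For a partition $\cP$ of the nodes, let $\Pi_\cP$ be the orthogonal projection that averages over each block. Draw a rooted spanning forest with probability proportional to $\prod_e(tw_e)$, where the product is over its edges and $w_e$ is the edge weight. The matrix-forest theorem~\cite{cs} states that $(K_t)_{ij}$ is the probability that $i$ lies in a tree rooted at $j$. Given the trees, the roots are uniform. Hence, as observed in~\cite{pil}, the partition $\cP$ into trees satisfies
\[
\E\Pi_\cP=K_t,\qquad\E|\cP|=\tr K_t\le k/t .
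\]
We call $\cP$ a \emph{$t$-partition}.

\smallskip\noindent\textit{Step 2: Sparse links.}
Given partitions $\cP,\cQ$, consider the polytope of nonnegative tables $(T_{PQ})_{P\in\cP,Q\in\cQ}$ with row sums $|P|$ and column sums $|Q|$. Each table defines a doubly stochastic $m\times m$ matrix whose entries on $P\times Q$ equal $T_{PQ}/(|P||Q|)$. The table $|P\cap Q|$ defines $\Pi_\cP\Pi_\cQ$.

The vertices of this transportation polytope are integer tables with fewer than $|\cP|+|\cQ|$ nonzero entries. Write the table $|P\cap Q|$ as a convex combination of vertices and sample one of them accordingly. The resulting random matrix $T(\cP,\cQ)$, which we call a \emph{link}, satisfies
\[
T(\cP,\cQ)=\Pi_\cP T(\cP,\cQ)\Pi_\cQ,\qquad\E T(\cP,\cQ)=\Pi_\cP\Pi_\cQ .
\]
A product of links along a chain of partitions is determined by the tables and the two end partitions. Indeed, the intermediate partitions enter only through their block sizes, which can be read from the tables.

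\smallskip\noindent\textit{Step 3: The multiscale construction.}
Take a complete binary tree of depth $r$ and let $t_l\coloneqq2^{l-r}$. Each vertex $v$ of this tree receives a state $(U_v,\cP_v,\cQ_v,V_v)$, where $U_v=U_v\Pi_{\cP_v}$ and $V_v=\Pi_{\cQ_v}V_v$ are doubly stochastic. Every partition and link below uses fresh randomness.

At the root, draw a $t_0$-partition $\cP$ and use the state $(\Pi_\cP,\cP,\cP,\Pi_\cP)$. At a vertex $v$ of depth $l\ge1$ with parent $w$, draw a $t_l$-partition $\mathcal S$ and use the state
\[
\big(U_wT(\cP_w,\mathcal S),\ \mathcal S,\ \cQ_w,\ V_w\big)\ \text{ if $l$ is odd},\qquad
\big(U_w,\ \cP_w,\ \mathcal S,\ T(\mathcal S,\cQ_w)V_w\big)\ \text{ if $l$ is even}.
\]
For $v$ of depth $l$ with children $v',v''$, define
\[
H_v\coloneqq U_vT(\cP_v,\cQ_v)V_v,\qquad Y_v\coloneqq t_lH_v+(1-t_l)\frac{Y_{v'}+Y_{v''}}2 .
\]
At the leaves, $t_r=1$ and $Y_v=H_v$. Let $\E_v$ denote expectation conditional on the state of $v$. Then $\E_vH_v=U_vV_v$, and induction from the leaves using~\eqref{eq:resolvent} gives
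\begin{equation}\label{eq:means}
\E_vY_v=U_vG_{t_l}V_v,\qquad\E_wY_v=U_wKV_w\quad\text{for the parent $w$ of $v$}.
\end{equation}
Let $Y$ be the matrix at the root. It is a fixed convex combination of the $H_v$, so it is doubly stochastic.

\smallskip\noindent\textit{Step 4: The error.}
Fix $v$ of depth $l$, write $t=t_l$, and omit the subscript $v$ from $U,V,H$. Both $\E U$ and $\E V$ are products of matrices $K_{t_i}$ with distinct $i\le l$. On an eigenvector of $L$ with eigenvalue $\lambda$, the eigenvalues of $I-\E U$ and $I-\E V$ therefore lie in $[0,\min\{1,2t\lambda\}]$. This has two consequences.

First, $\min\{1/\lambda,2\}\le3/(1+\lambda)$ implies $\E R_x(U)\le3k$ and $\E R_x(V)\le3k$. By~\eqref{eq:facts},
\begin{equation}\label{eq:RH}
\E R_x(H)=\E R_x(UV)\le12k .
\end{equation}
The rank of $H$ is at most the number of blocks in the partition drawn at $v$, so $\E\|H\|_F^2\le k/t$. Proposition~\ref{prop:basic} and Jensen's inequality then give
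\begin{equation}\label{eq:HK}
\E\|UV-K\|_L^2\le\E\|H-K\|_L^2\le\E\big[2R_x(H)+\|H\|_F^2\big]\le25k/t .
\end{equation}

Second, for a fixed $S\succeq0$ and $W\in\{U,V,V^\top\}$, inequality~\eqref{eq:facts} gives $\E\|(W-I)S^{1/2}\|_F^2\le4t\tr(LS)$. Taking $S=K(I+L^\dagger)K$ yields $\E\|(U-I)K\|_L^2\le4tk$. Since $L^\dagger\preceq I+KL^\dagger$, we also have
\[
\E\|K(V-I)\|_L^2\le2\E\|(V^\top-I)K\|_F^2+\E\|(V-I)(KL^\dagger)^{1/2}\|_F^2\le12tk .
\]
As $UKV-K=(U-I)K+UK(V-I)$, it follows that $\E\|UKV-K\|_L^2\le32tk$. Together with~\eqref{eq:HK}, this gives
\begin{equation}\label{eq:bias}
\E\|UG_tV-K\|_L^2\le2t^2\E\|UV-K\|_L^2+2\E\|UKV-K\|_L^2\le114tk .
\end{equation}

Let $e_l\coloneqq\E\|Y_v-K\|_L^2$ and $e_{r+1}\coloneqq0$. Given the state of $v$, the matrices $H_v,Y_{v'},Y_{v''}$ are independent. The variance of each is at most its mean squared distance from $K$. Hence, \eqref{eq:means}, \eqref{eq:HK}, and~\eqref{eq:bias} imply
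\[
e_l\le114t_lk+25t_lk+\tfrac12e_{l+1}.
\]
Since $t_l=2^{l-r}$, we conclude that $\E\Reg(Y)=e_0\le139(r+1)2^{-r}k$. Exchanging the two sides gives the same bound for $Y^\top$, and convexity gives it for $K^\circ\coloneqq(Y+Y^\top)/2$. By~\eqref{eq:RH}, we also have $\E R_x(K^\circ)\le12k$.

\smallskip\noindent\textit{Step 5: The description length.}
At most two links are drawn at a vertex of depth $l$, and they involve partitions drawn at depth at least $l-2$. Their tables thus have at most $Ck/t_l$ nonzero entries in expectation. Summing over the $2^l$ vertices at each depth gives at most $CN$ entries in expectation. By Markov's inequality, there is a realization in which this count, $\Reg(K^\circ)$, and $R_x(K^\circ)$ are all at most four times the bounds on their expectations. For this realization,
\[
\|K^\circ\|_F\le\|K\|_F+\Reg(K^\circ)^{1/2}\le C\sqrt k .
\]

Each $H_v$ is a product of links that starts and ends at the root partition. By Step 2, $K^\circ$ is determined by that partition and by the list of nonzero table entries. The partition assigns one of at most $CN$ labels to each node. An entry is specified by its table, row, and column, with at most $CN$ choices each, and by a value in $\{1,\dots,m\}$. Let $\mathcal F$ consist of all matrices in $\mathcal K_{Ck}$ that have such a description with at most $CN$ entries. This set does not depend on $L$, and
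\[
\ln|\mathcal F|\le m\ln(CN)+CN\ln(CN^3m)\le C(m+N)\ln(eN),
\]
where we used $N\ln m\le m+N\ln N$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Rescale so that $\sigma=1$. We use the following lemma twice.

\begin{lemma}\label{lem:fano}
Put a prior on a finite family of graphs indexed by $\theta=(\theta_1,\dots,\theta_s)$, and let $\phi_i(\theta,f)\ge0$ be losses. Declare some pairs of values of each coordinate to be \emph{far}. Suppose that the following hold for each $i$, conditionally on the other coordinates.
\begin{enumerate}
\item[(i)] The prior probability that $\theta_i$ is not far from a given value is at most $p$.
\item[(ii)] The Kullback--Leibler (KL) divergence between the laws of the training set under any two values of $\theta_i$ is at most $\frac12\ln(1/p)-\ln2$.
\item[(iii)] If $\theta_i$ and $\theta_i'$ are far, then $\phi_i(\theta,f)+\phi_i(\theta',f)\ge2\eta$ for every denoiser $f$.
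\end{enumerate}
Then, for every procedure, there is a $\theta$ under which $\sum_i\phi_i(\theta,f)\ge s\eta/8$ with probability at least $1/7$.
\end{lemma}
\begin{proof}
Obtain $\theta'$ by redrawing $\theta_i$ from its posterior given the training set and the other coordinates. By Fano's inequality (cf.~\cite{dw}), the probability that $\theta_i'$ is not far from $\theta_i$ is at most $(\mathcal I+\ln2)/\ln(1/p)$, where $\mathcal I$ is the conditional mutual information between $\theta_i$ and the training set. By (ii), this probability is at most $1/2$.

Since $(\theta,f)$ and $(\theta',f)$ have the same law, (iii) gives $\Pr(\phi_i(\theta,f)\ge\eta)\ge1/4$. The fraction of indices with $\phi_i\ge\eta$ thus has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. This holds on average over the prior, and hence for some $\theta$.
\end{proof}

\noindent\textit{The first term.}
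Let $a=1/10$, $D=\lceil\sqrt{n/\ln k}\rceil$, $b=\lfloor k/(2D)\rfloor$, and $s=Db$. For large $k$, we have $k/4\le s\le k/2$ and $\ln(b/8)\ge\frac14\ln k$. Take $s$ left nodes and $s$ right nodes, and split the latter into $D$ groups of size $b$. The coordinate $\theta_i$ joins left node $i$ to one node in each group by edges of weight $a/D$.

The prior is uniform over the choices in which every right node has at most $2D$ neighbors. Given the other coordinates, the $D$ choices in $\theta_i$ are independent, and each is uniform on at least $b/2$ nodes. The Laplacian $\Lambda_\theta$ of this bipartite graph satisfies $\|\Lambda_\theta\|\le4a$. Define
\[
L_\theta\coloneqq(I-J)+\Lambda_\theta+mP_0,
\]
where $P_0$ projects onto the zero-sum vectors supported on the remaining $m-2s$ nodes. This is the Laplacian of a connected graph, and $k(L_\theta)\le s+2\le k$.

Call two values far if they differ in at least $D/2$ groups. Then (i) holds with $p=2^D(2/b)^{D/2}=(8/b)^{D/2}$. If $\theta$ and $\theta'$ differ only in coordinate $i$, then
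\[
\Gamma\coloneqq L_{\theta'}-L_\theta=a\big(\operatorname{Diag}(v)-e_iv^\top-ve_i^\top\big),
\]
where $Dv$ is the difference of the two neighborhood indicators. We have $\|\Gamma\|_F^2=3a^2\|v\|^2$ and $\|v\|^2\le2/D$, with $\|v\|^2\ge1/D$ for far values. The KL divergence for one signal, clean or noisy, is at most
\[
\tfrac12\tr(\Gamma L_\theta^\dagger\Gamma L_{\theta'}^\dagger)\le\tfrac12\|\Gamma\|_F^2\le0.03/D .
\]
For $n$ signals, it is at most $0.03D\ln k$. Since $\frac12\ln(1/p)\ge\frac1{16}D\ln k$, condition (ii) holds for large $k$.

Let $K_\theta=(I+L_\theta)^{-1}$ and $w_\theta=(K_\theta-J)e_i$. With $y=x+z$ denoting the test observation, set $\phi_i(\theta,f)\coloneqq\E(f_i(y)-w_\theta^\top y)^2$. The Wiener filter is the conditional mean, so $\Reg(f)\ge\sum_i\phi_i$.

Let $\mathcal U$ be the space of zero-sum vectors supported on the left and right nodes. It contains the range of $\Gamma$ and is invariant under $K_\theta$, which acts on it as $(2I+\Lambda_\theta)^{-1}$. This operator is within $a$ of $I/2$. Since $\Gamma e_i=-av$,
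\[
\|w_\theta-w_{\theta'}\|=\|K_\theta\Gamma K_{\theta'}e_i\|\ge(\tfrac12-a)(\tfrac12-\sqrt3a)\,a\|v\|\ge c\|v\| .
\]
Under $\theta$, the variable $(w_\theta-w_{\theta'})^\top y$ is Gaussian with variance at least $\|w_\theta-w_{\theta'}\|^2$. Its magnitude exceeds $\|w_\theta-w_{\theta'}\|/2$ with probability at least $0.6$. By Pinsker's inequality, the densities $\pi_\theta,\pi_{\theta'}$ of $y$ are within $0.13$ in total variation. Therefore, for far values,
\[
\phi_i(\theta,f)+\phi_i(\theta',f)\ge\frac12\int\big((w_\theta-w_{\theta'})^\top y\big)^2\min\{\pi_\theta,\pi_{\theta'}\}\,dy\ge\frac cD .
\]
Lemma~\ref{lem:fano} gives regret at least $cA_1$, where $A_1\coloneqq k\sqrt{(\ln k)/n}$.

\smallskip\noindent\textit{The second term.}
Assume that $\tau>0$. Let $g=\lfloor\sqrt k\rfloor$ and $\beta^2=\tau^2(\ln g)/(4n)\le1/4$. Join $g$ center nodes by a complete graph with weights $1/(g\beta^2)$. Join each other node $i$ to an independent uniform center $\theta_i$ by an edge of weight $m$. The latter edges form $g$ stars, so all but $g$ eigenvalues of $L$ are at least $m$. Hence, $k(L)\le g+1\le k$.

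A signal can be generated as $x=(I-J)\tilde x$. Here, the centers have independent values $\tilde x_j\sim\mathcal N(0,\beta^2)$, and each other node has $\tilde x_i=\tilde x_{\theta_i}+\zeta_i$ with independent $\zeta_i\sim\mathcal N(0,1/m)$. Couple the signals for different $\theta$ through the center values and the $\zeta_i$. Changing $\theta_i$ then changes $x$ by $\omega(I-J)e_i$, where $\omega\sim\mathcal N(0,2\beta^2)$.

Call any two distinct values far, so that $p=1/g$. By convexity, the KL divergence of the training sets is at most $n\E\omega^2/(2\tau^2)=\frac14\ln g$. Thus, (ii) holds for $g\ge16$. Let $\phi_i\coloneqq\E(f_i(x+z)-x_i)^2$. With constant probability, $\beta\le|\omega|\le2\beta$. Given such coupled signals, the two test observations are unit-variance Gaussians whose means are at distance at most $1$, while the two targets $x_i$ differ by at least $\beta/2$. Hence, (iii) holds with $\eta=c\beta^2$.

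Lemma~\ref{lem:fano} now gives $\MSE(f)\ge c'A_2$, where $A_2\coloneqq\tau^2m(\ln k)/n$. The Wiener error is at most $g$, and $g\le A_1$ because $n\le k$. The regret is therefore at least $c'A_2-A_1$. We use this family if $c'A_2\ge2A_1$, and the first family otherwise.

\subsection{Proof of Theorem~\ref{thm:alpha}}\label{app:alpha}
Let $g=k-2$, and let $s\ge4k$ and $b$ be integers, to be chosen large in this order. By rescaling $L$, we may assume that $\sigma^2=s$. Take $g$ clusters of $b$ nodes each and $s$ \emph{free} nodes, so that $m=gb+s$.

Let $a_1,\dots,a_{g-1}$ be an orthonormal basis of the zero-sum vectors that are constant on each cluster and vanish on the free nodes. Let $\mathcal U$ be the space of zero-sum vectors supported on the free nodes, and let $u_1,\dots,u_{g-1}\in\mathcal U$ be orthonormal. Set $\omega=\sqrt b/m$ and $\eta=s/m$. Let $\Pi$ project onto the span of the vectors $\sqrt{1-\omega^2}\,a_l+\omega u_l$. Let $\Pi_0$ average within each cluster and fix the free nodes. Define
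\[
L\coloneqq(I-J)-(1-\eta)\Pi+m(I-\Pi_0).
\]

We first check that $L$ is a Laplacian. Clearly, $L\mathbf 1=0$. Within a cluster, $\Pi_{ij}\ge0$. Between two clusters, $(1-\eta)\Pi_{ij}=-(1-\omega^2)/m$. If $i$ or $j$ is free, then $|\Pi_{ij}|\le\max\{\omega/\sqrt b,\omega^2\}\le1/m$. Hence, all off-diagonal entries of $L$ are negative.

The eigenvalues of $L$ are $0$, $\eta$, and $1$, with multiplicities $1$, $g-1$, and $s$, and the rest equal $1+m$. It follows that $k(L^\alpha)\le g+2=k$. In every unit direction of $\operatorname{span}\{u_l\}$, the signal has variance at least
\begin{equation}\label{eq:blow}
\eta^{-\alpha}\omega^2=b\,m^{\alpha-2}s^{-\alpha}\longrightarrow\infty\qquad(b\to\infty).
\end{equation}
This is where $\alpha>1$ is used.

Let $O$ be a Haar orthogonal transformation of $\mathcal U$, extended by the identity on $\mathcal U^\perp$. Then $OLO^\top$ is a Laplacian of the same form, and we take it as the unknown graph. Write its training signals as $O\bar x^1,\dots,O\bar x^n$ and its test signal as $O\bar x$, where the barred signals are generated from $L$. Reveal all the barred signals to the learner.

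The training set then determines $O$ on the span $\mathcal W$ of the projections of $\bar x^1,\dots,\bar x^n$ onto $\mathcal U$. Let $v$ be the projection of $\bar x$ onto $\mathcal U\cap\mathcal W^\perp$. Given this information, $Ov$ is uniform on the sphere of radius $\|v\|$ in a known subspace of dimension at least $s-1-n$, and the rest of the test signal is known. Since $n\le g-2$, some unit vector in $\operatorname{span}\{u_l\}$ is orthogonal to $\mathcal W$. By~\eqref{eq:blow}, $\|v\|\to\infty$ in probability as $b\to\infty$.

Choose $\lceil s/4\rceil$ mutually orthogonal planes in the known subspace. Reveal the norm of the projection of $Ov$ onto each plane, as well as the component outside these planes. The angles in the planes remain independent and uniform. For fixed $s$, all the norms exceed $\sigma$ with probability tending to $1$ as $b\to\infty$. On this event, rotate the true point in each plane in a fair random direction to a point at distance $\sigma$, and reveal the unordered pair. The identities of the true points are then independent fair bits.

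From the noisy test observation, the likelihood ratio test for each bit errs independently with probability $\Pr(\mathcal N(0,1)>1/2)>0.3$. The bits remain independent under the posterior, so the number of errors of any other rule stochastically dominates that of these tests. Round the output of $f$ to the nearer point in each plane. Each wrong bit implies a squared error of at least $\sigma^2/4$ in that plane.

Taking $s$ and then $b$ large, we conclude that the total squared error is at least $s\sigma^2/64$ with probability at least $0.95$. By Markov's inequality, with probability at least $9/10$ over $O$ and the training stage, this event has conditional probability at least $1/2$. In that case, $\MSE(f)\ge s\sigma^2/128$. It remains to take $s\ge128Ak$ and to fix a value of $O$ for which the probability bound holds.

\begin{thebibliography}{99}
\bibitem{dong} X.~Dong, D.~Thanou, P.~Frossard, and P.~Vandergheynst, ``Learning Laplacian matrix in smooth graph signal representations,'' \emph{IEEE Trans. Signal Process.}, vol.~64, 2016.
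\bibitem{kal} V.~Kalofolias, ``How to learn a graph from smooth signals,'' in \emph{Proc. AISTATS}, 2016.
\bibitem{wps} X.~Wang, Y.-M.~Pun, and A.~M.-C.~So, ``Distributionally robust graph learning from smooth signals under moment uncertainty,'' arXiv preprint, May 2021.
\bibitem{kkmm} J.~Kelner, F.~Koehler, R.~Meka, and A.~Moitra, ``Learning some popular Gaussian graphical models without condition number bounds,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{ying} J.~Ying, J.~V.~de~M.~Cardoso, and D.~P.~Palomar, ``Minimax estimation of Laplacian constrained precision matrices,'' in \emph{Proc. AISTATS}, 2021.
\bibitem{pavez} E.~Pavez, ``Laplacian constrained precision matrix estimation: Existence and high dimensional consistency,'' in \emph{Proc. AISTATS}, 2022.
\bibitem{soloff} J.~A.~Soloff, A.~Guntuboyina, and M.~I.~Jordan, ``Covariance estimation with nonnegative partial correlations,'' arXiv preprint, 2020.
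\bibitem{perr} N.~Perraudin and P.~Vandergheynst, ``Stationary signal processing on graphs,'' \emph{IEEE Trans. Signal Process.}, vol.~65, 2017.
\bibitem{sad} V.~Sadhanala, Y.-X.~Wang, and R.~J.~Tibshirani, ``Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers,'' in \emph{Proc. NIPS}, 2016.
\bibitem{mmr} K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn, ``Performance of Johnson--Lindenstrauss transform for $k$-means and $k$-medians clustering,'' in \emph{Proc. STOC}, 2019.
\bibitem{cohen} M.~B.~Cohen, S.~Elder, C.~Musco, C.~Musco, and M.~Persu, ``Dimensionality reduction for $k$-means clustering and low rank approximation,'' in \emph{Proc. STOC}, 2015.
\bibitem{mp} R.~R.~Mettu and C.~G.~Plaxton, ``The online median problem,'' \emph{SIAM J. Comput.}, vol.~32, 2003.
\bibitem{bcis} M.~B\u{a}doiu, A.~Czumaj, P.~Indyk, and C.~Sohler, ``Facility location in sublinear time,'' in \emph{Proc. ICALP}, 2005.
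\bibitem{cs} P.~Chebotarev and E.~Shamis, ``The matrix-forest theorem and measuring relations in small social groups,'' \emph{Autom. Remote Control}, vol.~58, 1997.
\bibitem{pil} Y.~Y.~Pilavc{\i}, P.-O.~Amblard, S.~Barthelm\'e, and N.~Tremblay, ``Graph Tikhonov regularization and interpolation via random spanning forests,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~7, 2021.
\bibitem{pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{giles} M.~B.~Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Oper. Res.}, vol.~56, 2008.
\bibitem{mallows} C.~L.~Mallows, ``Some comments on $C_p$,'' \emph{Technometrics}, vol.~15, 1973.
\bibitem{ver} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{glz} C.~Gao, Y.~Lu, and H.~H.~Zhou, ``Rate-optimal graphon estimation,'' \emph{Ann. Statist.}, vol.~43, 2015.
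\bibitem{dw} J.~C.~Duchi and M.~J.~Wainwright, ``Distance-based and continuum Fano inequalities with applications to statistical estimation,'' arXiv preprint, 2013.
\end{thebibliography}
\end{document}
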